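# Size Bounds for Replacement Techniques for the Prize-Collecting Steiner Tree Problem and the Maximum-Weight Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The degree tests for the prize-collecting Steiner tree problem and the maximum-weight connected subgraph problem exchange a small part of an instance for a smaller one. Rehfeldt, Koch and Maher observed that some of these tests are correct only if a sufficiently good solution exists elsewhere in the graph. This paper studies how far such exchanges can be taken. Consider a part that is attached at $k$ vertices, and a known outside solution whose profit $P>0$ is at least what the part achieves by itself. Assume that the optimal profits of the part under all boundary conditions are finite and at most $W$ in absolute value.

For the prize-collecting problem with integer data and $P\ge1$, the part has a replacement with $2^{O(k)}(W+1)4^{W/P}$ vertices, and more than $4^{W/P}$ vertices can be necessary for $k=2$. For the connected subgraph problem, $2^{O(k)}(1+W/P)^2$ vertices suffice, and more than $(W/P)^2$ can be necessary for $k=2$. In particular, neither problem admits gadgets of constant size for all separators with two vertices, although such a gadget has been proposed for the second problem.

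## 1 Introduction

The *Steiner tree problem in graphs* asks for a cheapest tree that connects a prescribed set of vertices. In the *prize-collecting Steiner tree problem* (*PCSTP*) and the *maximum-weight connected subgraph problem* (*MWCSP*) no vertex is prescribed. An optimal solution may therefore lie entirely within any part of the graph, and preprocessing has to allow for this.

Rehfeldt, Koch and Maher [11] developed reduction packages for both problems. Their basic tests TD$_1$, TD$_2$, VD$_1$ and NPC exchange a part attached at one or two vertices for a smaller part with new weights. They noticed that the earlier forms of TD$_1$ and TD$_2$ in [12] can destroy an optimal solution inside the part, and they added the hypothesis that another terminal has at least the same prize. Later work strengthened the distance-based and bound-based tests [10]. Here we ask about the basic tests: given such a hypothesis, how small can an *arbitrary* part be made?

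The closest earlier work is by El-Kebir and Klau [4], who proposed an MWCSP gadget of constant size for triconnected components attached at two vertices. Small separators are also used for the classical Steiner problem [9]. For unweighted problems, exchanges of this kind are known as protrusion replacement [2], with upper bounds in [5] and lower bounds in [7]. For minimum cuts, they are known as mimicking networks [6, 8]. The size bounds for protrusion replacement, and the basic bounds for mimicking networks, depend only on the size $k$ of the separator.

For the two problems considered here, the answer also depends on the ratio $W/P$. The number $P$ is the profit of the known outside solution, which we may take to be at least the profit that the part achieves by itself. The number $W$, assumed finite, is the largest absolute value in the dynamic programming table of the part. We prove the following bounds on the number of vertices of a replacement.

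| Problem | Sufficient | Necessary for some parts with $k=2$ |
|---|---|---|
| PCSTP (integer data, $P\ge1$) | $2^{O(k)}(W+1)\,4^{W/P}$ (Theorem 7) | $4\cdot4^{W/P}$ (Theorem 4) |
| MWCSP | $2^{O(k)}(1+W/P)^2$ (Theorem 11) | $(W/P)^2$ (Theorem 9) |

Thus the base 4 and the exponent 2 are both best possible. The lower bounds allow any graph and any weights in the replacement. They apply to every rule that knows only the part and the number $P$, but not to tests that inspect the rest of the instance. The upper bounds are constructive once the part has been solved under all boundary conditions. Section 3.3 gives a counterexample to the gadget of [4].

## 2 The Prize-Collecting Steiner Tree Problem

Let $G=(V,E)$ be an undirected graph with rational edge costs $c$ and rational vertex weights $p$. It need not be connected, and parallel edges are allowed. The *profit* of a subgraph $S$ is
$$w(S):=\sum_{v\in V(S)}p_v-\sum_{e\in E(S)}c_e .$$
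We write $\operatorname{opt}(G)$ for the largest profit of a connected subgraph, where the empty subgraph is allowed.

In the PCSTP, $c>0$ and $p\ge0$. The weights are called *prizes*, and vertices with positive prize are called *terminals*. The objective in [11] is to minimize $p(V)-w(S)$, which is equivalent. In the MWCSP, $c=0$ and $p$ is arbitrary. Section 2.1 applies to both problems.

### 2.1 Replacements

A *piece* is an instance $H$ with a set $B$ of $k\ge1$ *boundary* vertices. Its other vertices are *interior*. A *context* is an instance $K$ that shares exactly the vertices of $B$ with $H$. The union of the two, with the weights on $B$ added, is denoted by $H\oplus K$. We assume that the piece to be replaced has weight 0 on $B$, since its boundary weights can be moved to the context. A replacement may have nonzero boundary weights.

Let $P>0$. Two pieces $H,H'$ with boundary $B$ are **$P$-equivalent** if there is a constant $\theta$ such that
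$$\operatorname{opt}(H\oplus K)=\operatorname{opt}(H'\oplus K)+\theta\qquad\text{for all contexts } K \text{ with } \operatorname{opt}(K-B)\ge P .$$
A context with an isolated vertex of very large weight shows that $\theta=0$. For example, TD$_2$ exchanges a path through a terminal $t$ for a $p_t$-equivalent edge.

A *state* is a partition $\pi$ of a nonempty set $U\subseteq B$. A subgraph $S$ of $H$ is *$\pi$-feasible* if $V(S)\cap B=U$ and $S$ becomes connected when the vertices of each block of $\pi$ are identified. The blocks stand for connections that the context provides. Let $f_H(\pi)$ be the largest profit of a $\pi$-feasible subgraph, or $-\infty$ if there is none. We call $f_H$ the *table* of $H$ and
$$W:=\max_\pi |f_H(\pi)|$$
its *range*. The range is finite if, for instance, $H-B$ is connected and every boundary vertex has an interior neighbor. For $B=\{a,b\}$ we write the four states as $a$, $b$, $ab$ (one block) and $a|b$ (two blocks).

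**Lemma 1.** *If $f_H=f_{H'}$, $\operatorname{opt}(H-B)\le P$ and $\operatorname{opt}(H'-B)\le P$, then $H$ and $H'$ are $P$-equivalent.*

*Proof.* Let $\operatorname{opt}(K-B)\ge P$, and let $S$ be a connected subgraph of $H\oplus K$. If $S$ avoids $B$, then $w(S)\le\operatorname{opt}(K-B)$. Otherwise, the components of the part of $S$ in $K$ define a partition $\pi$ of $V(S)\cap B$, and the part of $S$ in $H$ is $\pi$-feasible. Exchanging the latter for an optimal $\pi$-feasible subgraph of $H'$ gives a connected subgraph of $H'\oplus K$ with profit at least $w(S)$. The reverse inequality follows by symmetry. □

The next lemma is the rank-based technique of Bodlaender, Cygan, Kratsch and Nederlof [1]. We repeat their argument.

**Lemma 2.** *Every piece $H$ has subgraphs $S_1,\dots,S_N$ with $N\le3^k$ such that each $S_i$ is optimal for some state, and each state $\pi$ with $f_H(\pi)>-\infty$ has an optimal subgraph among the $S_i$.*

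*Proof.* Fix $U$. To a partition $\rho$ of $U$ assign a vector $\chi_\rho$ over $\mathbb F_2$, indexed by the $2^{|U|-1}$ unordered pairs $\{X,U\setminus X\}$. An entry is 1 if the pair splits no block of $\rho$. If the finest common coarsening of $\rho$ and $\pi$ has $j$ blocks, then $\langle\chi_\rho,\chi_\pi\rangle=2^{j-1}\bmod2$.

Consider the subgraphs $S$ with $V(S)\cap B=U$ all of whose components meet $U$. Let $\rho(S)$ be the partition of $U$ given by the components. Then $S$ is $\pi$-feasible exactly if $\langle\chi_{\rho(S)},\chi_\pi\rangle=1$.

Scan these subgraphs by non-increasing profit, and keep each one whose vector is linearly independent of those kept before. The vector of any $\pi$-feasible $S$ is a sum of kept vectors of subgraphs with profit at least $w(S)$. One of these subgraphs is $\pi$-feasible. Over all $U$, at most $\sum_U2^{|U|-1}\le3^k$ subgraphs are kept. Discard those that are optimal for no state. □

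### 2.2 A Lower Bound

We define graphs $D_d$ with two *poles*. The graph $D_0$ is a single terminal of prize 2, which serves as both poles. For $d\ge1$, take two disjoint copies of $D_{d-1}$ and two new poles $a,b$ of prize 0. Join $a$ to the first pole and $b$ to the second pole of each copy, using edges of cost 1.

Thus $D_d$ consists of two complete binary trees of depth $d$ that share their leaves. It is series-parallel, has maximum degree at most 3, and has $3\cdot2^d-2$ vertices. Each of the two binary trees has profit $2\cdot2^d-(2^{d+1}-2)=2$.

**Lemma 3.** *For every $d\ge0$:*

a) *A subgraph of $D_d$ in which every component contains a pole has profit at most 2.*

b) $\operatorname{opt}(D_d)=2$.

c) *The largest profit of a connected subgraph containing both poles is $2-d$.*

*Proof.* We use induction, the case $d=0$ being clear.

In a), consider the part of the subgraph in one copy of $D_{d-1}$. Each of its components contains a pole of that copy. If the part is nonempty, at least one of the two attaching edges is used. So each copy contributes at most $2-1=1$, attaching edges included.

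For b), a connected subgraph either contains a pole or lies in one copy.

In c), some copy is traversed by an $a$–$b$ path. The part in this copy is connected and contains both its poles, so it contributes at most $2-(d-1)-2$. The other copy contributes at most 1. Both values can be attained simultaneously. □

For $d\ge1$, regard $D_d$ as a piece with boundary $\{a,b\}$. Its table has the value 2 at $a$, $b$ and $ab$, and the value $2-d$ at $a|b$. The table entries are therefore only $O(d)$ in absolute value. Nevertheless, no replacement can remove more than two thirds of the vertices. The counting argument is modeled on Kraft's inequality.

**Theorem 4.** *For $d\ge1$, every PCSTP piece that is 2-equivalent to $D_d$ has at least $2^d$ interior vertices. Consequently, for every even integer $P>0$ there are pieces $H$ with $k=2$, integer data, $\operatorname{opt}(H)=P$ and arbitrarily large finite range $W$, for which every $P$-equivalent piece has at least $4\cdot4^{W/P}$ vertices.*

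*Proof.* Let $H'$ be 2-equivalent to $D_d$. We first derive four properties of $H'$. Each context below contains an isolated vertex of prize 2, and $L$ is a large number.

1. *Every connected subgraph of $H'$ has profit at most 2.* This follows from the context with no further edges or prizes.
2. *There are trees $T_a\ni a$ and $T_b\ni b$ in $H'$ of profit 2.* A prize $L$ at $a$, or at $b$, gives the optimum $L+2$.
3. *Every connected subgraph of $H'$ containing $a$ and $b$ has profit at most $2-d$.* Prizes $L$ at both vertices give the optimum $2L+2-d$.
4. *$T_a$ and $T_b$ intersect.* Prizes $L$ at both vertices and an edge $\{a,b\}$ of cost 1 give an optimum of at most $2L+1$, by Lemma 3. Disjoint trees would give $2L+3$.

By property 3, $b\notin T_a$ and $a\notin T_b$. Root $T_b$ at $b$. Call a vertex of $T_b$ a *contact* if it lies in $T_a$ and none of its proper ancestors does. Contacts exist and are interior vertices. Let $R$ consist of the contacts and their ancestors.

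For $v\in R$, let $w_v$ be the profit of the subtree of $T_b$ rooted at $v$, and let $m(v)$ be the number of contacts in this subtree. If $v\in R$ is not a contact, let $q_v$ be the profit of $v$ together with its child subtrees that contain no contact and the edges leading to them. These subtrees are disjoint from $T_a$.

Set $h(v):=0$ for contacts, and otherwise
$$h(v):=\min\{h(y)+c_{\{v,y\}}\mid y\in R\text{ a child of }v\}-q_v .$$
Follow the minimizing children from $b$ to a contact. Add this path to $T_a$, together with the contact-free subtrees counted in the values $q_v$. The result is connected, contains $a$ and $b$, and has profit $2-h(b)$. Hence $h(b)\ge d$ by property 3.

We claim that
$$m(v)\ge2^{\,h(v)+w_v-2}\qquad\text{for all }v\in R. \tag{1}$$
For a contact this follows from $w_v\le2$. Otherwise, let $y_1,\dots,y_r$ be the children of $v$ in $R$, and put
$$u_i:=w_{y_i}-c_{\{v,y_i\}},\qquad \sigma:=u_1+\dots+u_r .$$
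Then $w_v=q_v+\sigma$. The vertex $v$ with these $r$ child subtrees forms a connected subgraph of profit $p_v+\sigma$, so $\sigma\le2$.

Since $h(y_i)\ge h(v)+q_v-c_{\{v,y_i\}}$, induction gives
$$m(v)\ge2^{\,h(v)+q_v-2}\sum_{i=1}^r2^{u_i}\ge2^{\,h(v)+q_v-2}\cdot r\,2^{\sigma/r},$$
where the last step uses convexity. Every integer $r\ge1$ satisfies $\log_2r\ge2(1-1/r)$. Together with $\sigma\le2$ this yields $r\,2^{\sigma/r}\ge2^\sigma$, which proves (1). As $w_b=2$, we obtain $m(b)\ge2^d$.

For the second statement, let $d\ge4$ and multiply all costs and prizes by $P/2$. The range becomes $W=(d-2)P/2$, so that $2^d=4\cdot4^{W/P}$. □

### 2.3 An Upper Bound

The graphs $D_d$ also provide the matching construction. We first write the table of a piece as the maximum of a few tables of small pieces. We then use copies of $D_d$ to make these small pieces mutually exclusive.

Encoding a table by exclusive alternatives was done for independent sets in [7, Lemma 13]. The copies of $D_d$ play the role of the terminals with expensive edges that are used to model groups in [3]. Such terminals are not available here, because their large prizes would create new optimal solutions.

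Throughout this subsection, $H$ has integer costs and prizes and finite range $W$, and $\operatorname{opt}(H)\le P$ with $P\ge1$. A feasible subgraph has at most $k$ components, so $f_H\le kP$.

**Lemma 5.** *There are pieces $F_1,\dots,F_N$ with $N\le3^k$, boundary $B$ and boundary prizes 0 such that $f_H=\max_if_{F_i}$. Each $F_i$ has at most $6k$ vertices and $6k$ edges, has edge costs at least $1/2$, and satisfies $\operatorname{opt}(F_i)\le P$.*

*Proof.* We construct one piece $F$ for each subgraph $S$ from Lemma 2. Since $S$ is optimal for a state and $c>0$, it is a forest.

Let $U=V(S)\cap B$, and let $S^\circ$ consist of $U$ and all paths of $S$ between vertices of $U$. The *key vertices* are the vertices of $U$ and the vertices of degree at least 3 in $S^\circ$. There are at most $2k$ of them, and they divide $S^\circ$ into at most $2k$ *key paths*.

For $v\in V(S^\circ)$, let $S_v$ be the component of $S-E(S^\circ)$ containing $v$, and put $q_v:=w(S_v)$. Then $0\le q_v\le P$; the first inequality holds because $S_v-v$ could be deleted from $S$. For a key path $Q$, let $x_Q$ be the sum of $q_v$ over the inner vertices of $Q$, minus the cost of $Q$. This is an integer.

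The piece $F$ is built from $B$ and the key vertices as follows.

- Each interior key vertex $v$ receives the prize $q_v$.
- Each $b\in U$ receives two leaves of prize $(q_b+1)/2$, attached by edges of cost $1/2$.
- A key path $Q$ with $x_Q<0$ becomes an edge of cost $-x_Q$.
- A key path $Q$ with $x_Q\ge0$ becomes a path of two edges of cost $1/2$. Its middle vertex has prize $x_Q+1$.

The size bounds hold. Without the isolated vertices $B\setminus U$, the graph $F$ has the same profit as $S$ and induces the same partition of $U$. Hence $\max_if_{F_i}\ge f_H$.

Each leaf has prize at most $P$. The same holds for each middle vertex, because the inner vertices of $Q$ with their trees $S_v$ form a connected subgraph of profit at least $x_Q+2$.

Now let $F'$ be a subgraph of $F$ in which no component is a single leaf or a single middle vertex. Map it into $H$ as follows.

- For each key vertex $v$ of $F'$ take $S_v$, and retain the vertices of $B\setminus U$ in $F'$.
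- If the substitute for $Q$ lies completely in $F'$, take $Q$ with the trees $S_v$ of its inner vertices.
- If only one of its two edges lies in $F'$, do the same but omit the last edge and the end vertex of $Q$ on the other side. This contributes at least $x_Q+1$, compared with $x_Q+1/2$ in $F'$.

The image has profit at least $w(F')$. It has the same boundary vertices, and its components correspond to those of $F'$. Therefore $f_F\le f_H$ and $\operatorname{opt}(F)\le P$. □

**Transformation 1.**
**Input:** The pieces $F_1,\dots,F_N$ of Lemma 5 and the numbers $W$ and $P$.
**Output:** A PCSTP piece $H'$.

1. Glue $F_1,\dots,F_N$ along $B$ to obtain a graph $G_0$. Call an edge with an end in $B$ a *boundary edge*.
2. Set $d:=\lceil2W/P\rceil+2k+2$. A *coupler* consists of a *core* and two *ports*. The core is a copy of $D_d$ with costs and prizes multiplied by $P/2$. The ports have prize 0, and each is joined to its own pole by an edge of cost $P-1/2$.
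3. For each pair of boundary edges from different pieces $F_i$, create $6W$ couplers. Assign one port of each coupler to each of the two edges.
4. Replace each boundary edge $e=\{b,u\}$ with $b\in B$ by a *wire*. This is a path from $b$ to $u$ whose inner vertices are the ports assigned to $e$. Its last edge costs $c_e$, and its other edges cost $1/2$.

**Lemma 6.** *The piece $H'$ satisfies $f_{H'}=f_H$ and $\operatorname{opt}(H'-B)\le P$.*

*Proof.* A connected subgraph inside a core has profit at most $P$. From now on, let $S$ be a subgraph of $H'$ with no component inside a core. We say that $S$ *crosses* a coupler if it contains a path between the two ports through the core.

By Lemma 3, the part of $S$ in a core and its two attaching edges has profit

- at most $P-dP/2-2(P-1/2)\le-dP/2$ if the coupler is crossed;
- at most $P-(P-1/2)=1/2$ if it is not crossed;
- 0 if $S$ contains neither port.

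Moreover, a single port can collect exactly $1/2$ by using the binary tree at its pole.

i) *The inequality $f_{H'}\ge f_H$.* Take a $\pi$-feasible subgraph of some $F_i$. Replace its boundary edges by their wires, and let each port on these wires collect $1/2$. No two of these ports belong to the same coupler. Each wire then contributes $-c_e$, so profit and feasibility are preserved.

ii) *Subgraphs that cross no coupler.* Let $R\subseteq G_0$ consist of the vertices and edges that $S$ shares with $G_0$ and of the boundary edges whose wires lie completely in $S$. To bound $w(S)$, ignore the cores and their attaching edges, and credit $1/2$ to each port in $S$.

A complete wire then contributes $-c_e$. A segment of an incomplete wire that is attached to an end of the wire has as many edges as ports, so it contributes at most 0. A segment attached to neither end contributes $1/2$ and, with its parts of cores, is a whole component of $S$.

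Let $t$ be the number of pairs of complete wires from different pieces $F_i$. The $6W$ couplers of each such pair have been credited twice. So if every segment is attached to an end of its wire,
$$w(S)\le w(R)-3Wt. \tag{2}$$

Suppose that $S$ is connected and avoids $B$. Either it comes from a single unattached segment and has profit at most $1/2$, or $R$ is a connected subgraph of one $F_i$. In both cases $w(S)\le P$.

Suppose that $S$ is $\pi$-feasible, where $\pi$ partitions $U$. Then (2) applies, and $R$ is $\pi$-feasible. Let $R_i$ be the part of $R$ in $F_i$, including $U$. Every component of $R_i$ meets $U$. Thus $R_i$ is feasible for the one-block partition of $U$, and $w(R_i)\le W$.

Let $s$ be the number of the $R_i$ that contain an edge. Each of these contains a boundary edge, and the other $R_i$ have profit 0. If $s\le1$, then $R$ lies in one $F_i$, and $w(S)\le w(R)\le f_H(\pi)$. If $s\ge2$, then $t\ge s-1$, and
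$$w(S)\le sW-3(s-1)W\le-W\le f_H(\pi).$$

iii) *Subgraphs that cross $j\ge1$ couplers.* Delete the cores of the crossed couplers and their attaching edges. This raises the profit by at least $jdP/2$, and case ii) applies to what remains.

If $S$ is connected and avoids $B$, at most $j+1$ components remain. Hence $w(S)\le(j+1)P-jdP/2\le P$.

If $S$ is $\pi$-feasible, at most $j$ of the remaining components avoid $B$. The others together are feasible for a one-block state, so by ii) their profit is at most $kP$. Hence
$$w(S)\le kP+j(P-dP/2)\le(k+1)P-dP/2\le-W\le f_H(\pi).\qquad\square$$

**Theorem 7.** *Let $H$ be a PCSTP piece with $k$ boundary vertices, integer costs and prizes, and finite range $W$. If $P\ge1$ and $P\ge\operatorname{opt}(H)$, then $H$ is $P$-equivalent to a piece with rational data and*
$$O\big(k^2\,36^k\,(W+1)\,4^{W/P}\big)$$
*vertices.*

*Proof.* By Lemmas 1 and 6, the output of Transformation 1 is $P$-equivalent to $H$. The graph $G_0$ has at most $6kN$ vertices and $6kN$ edges. There are at most $(6kN)^2\cdot6W$ couplers, each with $3\cdot2^d$ vertices. Finally, $N\le3^k$ and $2^d\le2^{2k+3}4^{W/P}$. □

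If $\operatorname{opt}(H)\ge1$ and no outside solution of that profit is known, one can apply the theorem with $P=\operatorname{opt}(H)$ and add an isolated vertex of prize $P$. The resulting piece has the same optimum as $H$ in every context.

## 3 The Maximum-Weight Connected Subgraph Problem

We retain the notation of Section 2. Edges now cost nothing, so a subgraph may be identified with its vertex set.

Negative vertex weights change the picture. A single vertex can pay for many neighbors at once, and no deep trees are needed. However, a context can now penalize the boundary vertices, so the profit that a piece achieves by itself is $\operatorname{opt}(H-B)$. A large profit at a boundary vertex may then have to be spread over many interior components. These two effects lead to quadratic growth.

### 3.1 Lower Bounds

For the MWCSP, Lemma 1 has a converse.

**Lemma 8.** *Let $H$ and $H'$ be $P$-equivalent MWCSP pieces, where $H$ has finite range and $\operatorname{opt}(H-B)\le P$. Then $f_{H'}=f_H$ and $\operatorname{opt}(H'-B)\le P$.*

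*Proof.* All contexts in this proof contain an isolated vertex of weight $P$, and $L$ is large. Giving every boundary vertex the weight $-L$ shows that $\operatorname{opt}(H'-B)\le P$.

For a partition $\pi$ of $U$, put weight $L$ on $U$ and weight $-L$ on $B\setminus U$, and join all pairs of vertices within each block. With $H$, the optimum is $L|U|+f_H(\pi)$. With $H'$, it is $L|U|+f_{H'}(\pi)$ if this value is finite, and at most $L(|U|-1)$ plus a constant otherwise. Hence the tables agree. □

For $n\ge1$, define a piece $M_n$ with boundary $\{a,b\}$. It consists of $n$ disjoint groups. Group $i$ contains

- a vertex $y_i$ of weight $-2n$ adjacent to $a$;
- a vertex $z_i$ of weight $-2n$ adjacent to $b$;
- $2n+1$ vertices of weight 1 adjacent to both $y_i$ and $z_i$.

A group contributes at most 1, and it contributes at most $1-2n$ if it connects $a$ and $b$. Both values are attainable. Therefore $\operatorname{opt}(M_n-B)=1$. The table has the value $n$ at $a$, $b$ and $ab$, and the value $-n$ at $a|b$. In particular, $W=n$.

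**Theorem 9.** *Every MWCSP piece that is 1-equivalent to $M_n$ has more than $n^2$ interior vertices. Consequently, for every rational $P>0$ there are pieces $H$ with $k=2$, $\operatorname{opt}(H-B)=P$ and arbitrarily large finite range $W$, for which every $P$-equivalent piece has more than $(W/P)^2$ vertices.*

*Proof.* Let $H'$ be 1-equivalent to $M_n$. By Lemma 8 it has the same table, and each connected set of interior vertices has weight at most 1.

Let $S$ be optimal in $H'$ for the state $ab$, so that $w(S)=n$. Since $f_{H'}(a|b)=-n$, the set $S$ has two components $S_a\ni a$ and $S_b\ni b$. By symmetry, assume $w(S_b)\ge n/2$.

Let $T$ be optimal for the state $a$, so that $w(T)=n$. Call a component of $T-a$ *touching* if it intersects $S_b$ or is adjacent to it. Let $\tau$ be the total weight of the touching components.

Deleting these components from $T$ and adding $S_b$ gives an $ab$-feasible set of weight $n-\tau+w(S_b)$. This weight is at most $n$, so $\tau\ge n/2$. Each component has weight at most 1. Hence at least $n/2$ touching components have positive weight.

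Let $C$ be one of them. It is adjacent to $a$ and touches $S_b$, so $S\cup C$ is connected and contains $a$ and $b$. Thus $n+w(C\setminus S)\le-n$, and
$$w(C\cap S)=w(C)-w(C\setminus S)>2n .$$
Every interior vertex has weight at most 1, so $|C|>2n$. The components are disjoint, which gives more than $n^2$ interior vertices.

The second statement follows by multiplying all weights by $P$. □

An exponential dependence on $k$ is also unavoidable. The proof is a dimension argument of the kind used for cuts in [8].

**Proposition 10.** *For all $k\ge2$ and $P>0$ there is an MWCSP piece with $W\le3$ and no positive weight for which every $P$-equivalent piece has at least $2^k-k-1$ vertices.*

*Proof.* For each $A\subseteq B$ with $|A|\ge2$, create a vertex adjacent to $A$ with rational weight $-\omega_A$, where
$$2+(|A|-1)/k<\omega_A<2+|A|/k .$$
The vertex for $A=B$ shows that $W\le3$. Let $\pi_A$ be the partition of $A$ into singletons. Two interior vertices cost more than 4, and a single one must be adjacent to all of $A$. Hence $f_H(\pi_A)=-\omega_A$. These vectors fill the rational points of an open box of dimension $2^k-k-1$.

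Now fix a simple graph with fewer than $2^k-k-1$ vertices, and one feasible subgraph for each $\pi_A$. As the vertex weights vary, the vector of their profits stays in a proper linear subspace. There are finitely many such choices, and finitely many proper subspaces do not cover the rational points of an open box. Lemma 8 completes the proof. □

### 3.2 An Upper Bound

Let $H$ have finite range $W$, and let $\operatorname{opt}(H-B)\le P$. Take $S_1,\dots,S_N$ from Lemma 2, and put $U_i:=V(S_i)\cap B$. Every component of $S_i-B$ has weight at most $P$.

Start with $H[U_i]$, and add components of $S_i-B$ one at a time, each time choosing one that joins boundary vertices not yet connected. This selects at most $k-1$ *essential* components. With $H[U_i]$, they form a subgraph that is feasible for every state for which $S_i$ is feasible.

The other components have non-negative weight, since $S_i$ is optimal for some state. Assign each of them to one adjacent vertex of $U_i$. Let $q_{i,b}$ be the total weight assigned to $b$, with $q_{i,b}=0$ for $b\notin U_i$. The vertex $b$ with its assigned components is feasible for the state $b$, so $0\le q_{i,b}\le W$.

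**Transformation 2.**
**Input:** The piece $H$, the subgraphs $S_1,\dots,S_N$ and the number $P$.
**Output:** An MWCSP piece $H'$.

1. Start with $H[B]$. Set $m:=\max\{1,\lceil W/P\rceil\}$ and $\mu:=2m+1$.
2. For each essential component $C$ of $S_i$, add a *connector* of type $i$. It is adjacent to the neighbors of $C$ in $U_i$ and has *value* $w(C)$.
3. For each $i$, each $b\in U_i$ and each $j\in\{1,\dots,m\}$, add a *unit* of type $i$ and level $j$. It is adjacent to $b$ and has value $q_{i,b}/m$.
4. Call connectors and units *carriers*. Two carriers *conflict* if their types differ, unless they are units of different levels. For each conflicting pair, add $\mu$ *tokens* of weight $P$ adjacent to both.
5. Give each carrier the weight equal to its value minus $P$ times the number of its adjacent tokens.

**Theorem 11.** *Let $H$ be an MWCSP piece with $k$ boundary vertices and finite range $W$. If $P>0$ is rational and $P\ge\operatorname{opt}(H-B)$, then $H$ is $P$-equivalent to a piece with*
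$$O\big(k^2\,9^k\,(1+W/P)^2\big)$$
*vertices.*

*Proof.* There are at most $kN$ connectors and $kNm$ units, and at most $(kN)^2(2m+1)$ conflicting pairs. This gives the size bound for $H'$. It remains to verify the hypotheses of Lemma 1.

Every carrier has value at most $P$. Let $S$ be a subgraph of $H'$ with no isolated token. Let $X$ be its set of carriers, $\operatorname{val}(X)$ their total value, and $t$ the number of conflicting pairs in $X$. Then
$$w(S)\le\operatorname{val}(X)-t\mu P, \tag{3}$$
with equality if $S$ contains all tokens adjacent to $X$.

i) *The inequality $f_{H'}\ge f_H$.* Take $U_i$, all carriers of type $i$ and their tokens. This set has weight $w(S_i)$ and is feasible for every state for which $S_i$ is feasible.

ii) *Connected subgraphs that avoid $B$.* A single token has weight $P$. Any other nonempty such subgraph has $t\ge|X|-1$, since carriers are linked only through tokens. By (3), its weight is at most $|X|P-(|X|-1)\mu P\le P$.

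iii) *$\pi$-feasible subgraphs with $t=0$.* Let $\pi$ partition $U$. The tokens of $S$ are leaves. Hence every carrier in $X$ is adjacent to $U$, and connections between boundary vertices use only connectors and edges of $H[U]$.

If $X$ contains a connector, all its carriers have the same type $i$. In $H$, take $U$, the essential components that correspond to the connectors in $X$, and all components of $S_i$ assigned to vertices of $U$. This set is $\pi$-feasible and has weight at least $\operatorname{val}(X)$.

If $X$ contains no connector, then $H[U]$ is $\pi$-feasible. Adding the components assigned to $U$ shows that $0\le\sum_{b\in U}q_{i,b}\le f_H(\pi)$ for every $i$. The units of one level in $X$ have a common type, so their total value is at most $f_H(\pi)/m$. There are $m$ levels.

In both cases, $w(S)\le\operatorname{val}(X)\le f_H(\pi)$.

iv) *$\pi$-feasible subgraphs with $t\ge1$.* Delete at most $t$ carriers from $X$ to obtain a conflict-free set $X_0$. Together with its tokens and all of $B$, the set $X_0$ is feasible for the one-block partition of $B$. By iii), $\operatorname{val}(X_0)\le W$. Now (3) yields
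$$w(S)\le W+tP-t\mu P\le W-2mP\le-W\le f_H(\pi).\qquad\square$$

In particular, if $P\ge\max\{W,\operatorname{opt}(H-B)\}$, the size of the replacement is bounded in terms of $k$ alone.

### 3.3 Triconnected Components

Lemma 2 of [4], in its arXiv version, states that a triconnected component with cut pair $\{a,b\}$ can be exchanged for a gadget of constant size without changing the optimum. The construction computes optimal solutions rooted at $a$ and at $b$, and merges their common vertices into one vertex. Its proof takes this intersection to be connected, which need not hold.

For a counterexample, take $K_{3,n}$ with $n\ge3$. Give the three vertices $a,b,z$ on one side the weight $-n$, and give the $n$ vertices on the other side the weight 1. Add a vertex of weight $-1$ adjacent to $a$ and $b$. The optimum is 1.

The graph $K_{3,n}$, with the virtual edge $\{a,b\}$, is a triconnected component of this instance. Both rooted solutions contain all $n$ positive vertices. Merging them creates a solution of weight $n$.

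No other gadget of constant size that depends only on the component can repair the statement. Add to $M_n$ an interior vertex of sufficiently negative weight that is adjacent to all other vertices. This changes neither the table nor the interior optimum, and the piece with the edge $\{a,b\}$ becomes triconnected. Theorem 9 therefore still applies. On the other hand, Theorem 11 gives a correct gadget of constant size whenever $W/P$ is bounded.

## 4 Conclusions and Outlook

The hypothesis added to the degree tests in [11] governs how far these tests can be extended. For a fixed number $k\ge2$ of boundary vertices, Theorems 7 and 11 give replacements whose size is exponential in $W/P$ for the PCSTP with integer data, and quadratic in $W/P$ for the MWCSP. Theorems 4 and 9 show that these growth rates are already necessary at two boundary vertices. Thus a good solution found elsewhere in the graph is useful not only for bound-based tests, but also for reductions at separators.

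Two gaps remain. The PCSTP bounds differ by a factor of order $W+1$, and the best exponential dependence on $k$ is open for both problems. The constructions have not been tuned for small $k$, and their practical value has not been tested.
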